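# A SHORT PROOF OF UNIVERSALITY FOR THE DENOISING OF CONTINUOUS-AMPLITUDE SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sivaramakrishnan and Weissman introduced a denoiser for an arbitrary sequence in a bounded interval, observed through a known memoryless channel. They showed that its loss is asymptotically no larger than that of the best sliding-window rule chosen with knowledge of the clean sequence. This paper gives a short, self-contained proof for the same denoiser. The channel is assumed invertible, with densities that are $L_1$-continuous in the input, and the loss is assumed continuous. Both fixed and growing windows are covered, under explicit conditions on the tuning parameters. The simplification comes from one inequality that controls the expected loss of every rule through the channel output density, with constants independent of the window length.

***Index Terms***—Universal denoising, individual sequences, sliding windows, kernel density estimation, loss estimation.

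## I. INTRODUCTION

The DUDE [3] denoises a finite-alphabet sequence asymptotically as well as any sliding-window rule, knowing only the channel. Dembo and Weissman [4] allowed a general output alphabet, and Sivaramakrishnan and Weissman [1] allowed a continuous input as well. The denoiser of [1] estimates the density of the noisy windows, fits an input distribution to that estimate, quantizes the fit, and applies the resulting Bayes rule.

Its optimality, Theorem 1 of [1], is proved in the long version [2]. The development there passes through consistency of the density estimate, consistency of the fitted input distribution in the Lévy metric, approximation in the bounded-Lipschitz metric, a symbol-by-symbol guarantee, and an extension to windows. Later work changes the denoiser by quantizing contexts [5], or treats i.i.d. signals and unknown channels [6].

The proof below never shows that the fitted input distribution is close to the true one. Lemma 2 shows directly that two input distributions with nearby *outputs* assign nearly the same expected loss to every rule. The fitted distribution has a nearby output by construction, and quantization barely changes that output. One lemma therefore handles inversion and quantization together, for all window lengths and without Lipschitz conditions.

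Several ideas are borrowed. Inverting the channel only at the center of a window comes from [3], where a matrix inverse gives unbiased estimates of the loss. Lemma 2 substitutes approximately unbiased estimates, obtained by a compactness argument of the kind used for Ehrling's lemma. Splitting into disjoint windows and taking a union bound over quantized distributions follow [2]–[4]. Comparing the Bayes rules of an estimated and a true empirical distribution is standard in compound decision theory, which began with [7]. Lemma 1 adapts the usual $L_1$ analysis of kernel estimates [8], [9].

## II. PROBLEM SETTING AND NOTATION

Fix a sequence $\mathbf x=(x_1,x_2,\dots)$ in $[a,b]$, where $a<b$. The observations $Y_i$ are independent, and $Y_i$ has density $f_{x_i}$ on $\mathbb R$. The assumptions are:

- **A1.** The map $x\mapsto f_x$ is continuous from $[a,b]$ into $L_1(\mathbb R)$.
- **A2.** Distinct input distributions on $[a,b]$ induce distinct output distributions.
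- **A3.** The loss $\Lambda:[a,b]^2\to[0,\Lambda_{\max}]$ is continuous.

The short paper [1] does not list all of its hypotheses. A1–A3 are forms of the channel continuity, invertibility and Lipschitz-loss conditions in [2, Sec. II], with no quantitative smoothness required. Section V-C comments on them.

Let $\lambda(t)$ be the largest change in $\Lambda$ when each argument moves by at most $t$, and put

$$\xi(t)=\sup_{|x-x'|\le t}\|f_x-f_{x'}\|_1,\qquad \omega(t)=\sup_x\|f_x(\cdot-t)-f_x\|_1,\qquad \tau(T)=\sup_x\int_{|y|>T}f_x .$$

Then $\lambda(t),\xi(t),\omega(t)\to0$ as $t\to0$, and $\tau(T)\to0$ as $T\to\infty$. For $\lambda$ and $\xi$ this is uniform continuity. The other two limits hold for any single density, and hence uniformly on the compact set $\{f_x\}\subset L_1$, by taking finite nets.

Let $m=2k+1$. For $k<i\le n-k$, the noisy window is $Z_i=(Y_{i-k},\dots,Y_{i+k})$. Let $F$ be the empirical distribution of the corresponding clean windows. A clean window $u=(u_{-k},\dots,u_k)$ has output density $f_u(z)=\prod_j f_{u_j}(z_j)$. Changing one factor at a time shows that, for probability densities,

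$$\Big\|\bigotimes_j p_j-\bigotimes_j p'_j\Big\|_1\le\sum_j\|p_j-p'_j\|_1. \tag{1}$$

A *rule* is a measurable map $g:\mathbb R^m\to[a,b]$. For a finitely supported signed measure $P$ on $[a,b]^m$, write $\|P\|=\sum_u|P(u)|$ and

$$f_P=\sum_uP(u)f_u,\qquad R(P,g)=\sum_uP(u)\int\Lambda(u_0,g(z))f_u(z)\,dz .$$

Both are linear in $P$. The realized loss of a rule and the sliding-window benchmark are

$$\ell(g)=\frac1{n-2k}\sum_{i=k+1}^{n-k}\Lambda(x_i,g(Z_i)),\qquad D_k(x^n)=\inf_g E\,\ell(g)=\inf_gR(F,g).$$

The expectation is part of the benchmark, as in [2, eq. (7)]. Without it, a rule could interpolate the clean sequence.

Split the positions $k<i\le n-k$ into their $m$ residue classes modulo $m$. Each class has at least $N=\lfloor (n-2k)/m\rfloor$ members, and its windows are independent. A subscript $r$ marks an average taken over class $r$ alone, as in $F_r$ and $\ell_r$. Every full average is the same convex combination of its class averages.

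The only concentration result needed is the bounded-differences inequality [10]. If a function $\Phi$ of $s$ independent variables changes by at most $c$ when any one variable is changed, then for $t>0$,

$$\Pr(\Phi-E\Phi>t)\le e^{-2t^2/(sc^2)}. \tag{2}$$

## III. CONSTRUCTION OF THE DENOISER

The construction is that of [1], with the quantization as specified in [2, Sec. III].

### III-A. Density Estimation

Let $K$ be any probability density on $\mathbb R^m$, let $h>0$, and write $K_h(z)=h^{-m}K(z/h)$. The kernel estimate is

$$\hat f(z)=\frac1{n-2k}\sum_iK_h(z-Z_i).$$

By convexity, $\|\hat f-f_F\|_1\le J$, where $J=\max_r\|\hat f_r-f_{F_r}\|_1$. Define

$$\beta=\inf_{T>0}\left\{m\tau(T)+\int(K-T^m)_++\int K(v)\sum_j\omega(hv_j)\,dv+\sqrt{\frac{(2T^2/h)^m}{N}}\right\}. \tag{3}$$

For fixed $k$ and $K$, the usual conditions $h\to0$ and $nh^m\to\infty$ give $\beta\to0$. To see this, let $n\to\infty$ and then $T\to\infty$, using dominated convergence.

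**Lemma 1.** *For every $x^n$ and $t>0$, $\Pr(J>2\beta+t)\le me^{-Nt^2/2}$.*

*Proof.* Fix $T$ and a class $r$ of size $s\ge N$. Put $f=f_{F_r}$ and $B=[-T,T]^m$. Let $\tilde f\le\hat f_r$ be the estimate formed with the truncated kernel $K'=\min(K,T^m)$. Since $f$ and $\hat f_r$ both integrate to one,

$$\tfrac12\|\hat f_r-f\|_1=\int(f-\hat f_r)_+\le\int_{B^c}f+\|f-E\tilde f\|_1+\int_B|\tilde f-E\tilde f| .$$

The first term is at most $m\tau(T)$. Since $E\tilde f=f*K'_h$, the second is at most

$$\int(K-K')+\int K(v)\,\|f-f(\cdot-hv)\|_1\,dv,$$

which by (1) is bounded by the two middle terms of (3). By independence,

$$\int\operatorname{Var}\tilde f(z)\,dz\le\frac{\int K'^2}{sh^m}\le \frac{T^m}{Nh^m},$$

so Cauchy–Schwarz on $B$ bounds the expectation of the third term by the last term of (3). Thus $E\|\hat f_r-f\|_1\le2\beta$.

Changing one window changes $\|\hat f_r-f\|_1$ by at most $2/s$. Apply (2) and sum over the classes. ∎

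### III-B. Channel Inverse

Let $\hat F$ minimize $\|\hat f-f_P\|_1$ over the empirical distributions $P$ of $n-2k$ points of $[a,b]^m$. The minimum exists by A1 and compactness, and any measurable choice of minimizer will do. Since $F$ is a candidate,

$$\|f_{\hat F}-f_F\|_1\le2\|\hat f-f_F\|_1\le 2J. \tag{4}$$

The next lemma makes this the only property of the fit that is needed.

**Lemma 2.** *Assume A1–A3. For each $\varepsilon>0$ there is $M<\infty$ such that, for every $k$, every rule $g$, and every finitely supported signed measure $P$ on $[a,b]^{2k+1}$,*

$$|R(P,g)|\le\varepsilon\|P\|+M\|f_P\|_1. \tag{5}$$

*Proof.* Let $V_M\subset C[a,b]$ consist of the functions $x\mapsto\int\varphi f_x$ with $\varphi$ measurable and $|\varphi|\le M$. Suppose that a finite signed measure $\nu$ annihilates the linear space $\bigcup_MV_M$. Taking $\varphi$ to be an indicator shows that $\nu^+$ and $\nu^-$ have the same mass and the same channel output, so $\nu=0$ by A2. By the Hahn–Banach and Riesz theorems, $\bigcup_MV_M$ is dense. The open $\varepsilon$-neighborhoods of the sets $V_M$ therefore form an increasing cover of $C[a,b]$.

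As $\sigma$ ranges over measurable maps $\mathbb R\to[a,b]$, the functions $x\mapsto\int\Lambda(x,\sigma(y))f_x(y)\,dy$ are bounded by $\Lambda_{\max}$ and share the modulus of continuity $\lambda+\Lambda_{\max}\xi$. By Arzelà–Ascoli their closure is compact, so it lies in one member of the cover. That is, for a single $M$, every $\sigma$ has a $\varphi$ with $|\varphi|\le M$ and

$$\left|\int\Lambda(x,\sigma(y))f_x(y)\,dy-\int\varphi(y)f_x(y)\,dy\right|\le\varepsilon\quad\text{for all }x. \tag{6}$$

Now write $z=(y,c)$, where $y$ is the center and $c$ the context. Then $f_u(z)=f_{u_0}(y)p_u(c)$, where $p_u$ is a probability density. (For $k=0$ there is no $c$, and $p_u=1$.) Fix $c$ and apply (6) to $\sigma=g(\cdot,c)$ at $x=u_0$. Summing with the weights $P(u)p_u(c)$ gives

$$\left|\sum_uP(u)\int\Lambda(u_0,g(y,c))f_u(y,c)\,dy\right|\le\varepsilon\sum_u|P(u)|\,p_u(c)+M\int|f_P(y,c)|\,dy .$$

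The function $\varphi$ no longer appears, so its dependence on $c$ is immaterial. Integrating over $c$ proves (5). ∎

### III-C. The $2k+1$-Window Denoiser

For $\Delta>0$, let $A$ consist of $b$ and the points $a+j\Delta$ in $[a,b)$, $j=0,1,\dots$. Move each atom of $\hat F$ to $A^m$ by rounding its coordinates up. Then round each resulting mass to the nearest multiple of $\delta>0$. Call the result $\hat P$. It is nonnegative but need not have total mass one.

By (1), the first operation moves the output density by at most $m\xi(\Delta)$ in $L_1$. The second moves both the measure and its output density by at most $\delta|A|^m$. With $q=m\xi(\Delta)+\delta|A|^m$, inequality (4) gives

$$\|f_{\hat P}-f_F\|_1\le2J+q,\qquad\|\hat P-F\|\le2+q. \tag{7}$$

Define

$$\hat g(z)=\arg\min_{v\in A}\sum_u\hat P(u)\Lambda(u_0,v)f_u(z), \tag{8}$$

with a fixed convention for ties, say the smallest minimizer. The denoiser outputs $\hat g(Z_i)$ for $k<i\le n-k$, and arbitrary values in $[a,b]$ at the other positions. Its average loss $L_n$ over all $n$ positions satisfies $|L_n-\ell(\hat g)|\le2k\Lambda_{\max}/n$.

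Two properties of $\hat g$ will be used. First, it minimizes $R(\hat P,\cdot)$ among $A$-valued rules, because (8) minimizes the integrand. Second, it is determined by $\hat P$, so it belongs to a nonrandom set $\mathcal G$ of rules with

$$\log|\mathcal G|\le|A|^m\log(2+1/\delta). \tag{9}$$

## IV. ASYMPTOTIC OPTIMALITY

Let $k=k_n$, $K$, $h$, $\Delta$ and $\delta$ depend on $n$ but not on $\mathbf x$. Their rates are left unspecified in [1]. Call them *admissible* if

$$\beta\to0,\qquad\Delta\to0,\qquad q\to0,\qquad\frac{m|A|^m\log(2+1/\delta)}{n}\to0. \tag{10}$$

For fixed $k$ and $K$, it suffices that

$$h\to0,\qquad nh^m\to\infty,\qquad\Delta\to0,\qquad\delta=o(\Delta^m),\qquad\log(1/\delta)=o(n\Delta^m).$$

For example, $h=\Delta=1/\log n$ and $\delta=1/n$ are admissible for every fixed $k$, every kernel, and every channel satisfying A1.

The same choice is admissible for some $k_n\to\infty$. Fix one kernel in each dimension. Pick $n_1<n_2<\cdots$ so that, for order $k$, the four quantities in (10) are below $1/k$ whenever $n\ge n_k$. Then set $k_n=k$ for $n_k\le n<n_{k+1}$.

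**Theorem 1.** *Assume A1–A3, and let the parameters be admissible. For every $\mathbf x\in[a,b]^\infty$,*

$$L_n-D_{k_n}(x^n)\to0\quad\text{a.s.} \tag{11}$$

*Consequently, for every fixed $k\le\liminf_n k_n$,*

$$\limsup_{n\to\infty}\,\big[L_n-D_k(x^n)\big]\le0\quad\text{a.s.} \tag{12}$$

*In particular, (12) holds for the denoiser of fixed order $k$, and it holds for all $k$ at once if $k_n\to\infty$.*

*Proof.* Let $W=\max_r\max_{g\in\mathcal G}|\ell_r(g)-R(F_r,g)|$. By convexity, $|\ell(\hat g)-R(F,\hat g)|\le W$. Applying (2) to each class, each rule in $\mathcal G$ and each sign gives

$$\Pr(W>t)\le2m|\mathcal G|\,e^{-2Nt^2/\Lambda_{\max}^2}.$$

Since $|A|\ge2$, the last condition in (10) forces $m\le\log_2n$ for large $n$. Hence $N\sim n/m$, and $\log|\mathcal G|=o(N)$ by (9) and (10). This bound and that of Lemma 1 are therefore summable in $n$ for every $t>0$. By Borel–Cantelli, $W\to0$ and $J\to0$ almost surely. The rest of the proof takes place on this event.

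Let $\eta=\sup_g|R(\hat P,g)-R(F,g)|$. Lemma 2 applied to $\hat P-F$, together with (7), gives

$$\eta\le\varepsilon(2+q)+M(2J+q).$$

Here $M$ does not depend on $n$, even when $k_n$ grows. Thus $\limsup\eta\le2\varepsilon$ for every $\varepsilon>0$, and $\eta\to0$.

Let $g$ be any rule, and let $g'$ be $g$ rounded up to $A$. Then

$$D_{k_n}(x^n)\le R(F,\hat g)\le R(\hat P,\hat g)+\eta\le R(\hat P,g')+\eta\le R(F,g')+2\eta\le R(F,g)+\lambda(\Delta)+2\eta. \tag{13}$$

Taking the infimum over $g$ yields

$$|L_n-D_{k_n}(x^n)|\le W+2\eta+\lambda(\Delta)+2k_n\Lambda_{\max}/n\to0,$$

which is (11).

If $k\le k_n$, every rule of order $k$ is also a rule of order $k_n$. Since $\Lambda\ge0$, it follows that $(n-2k_n)D_{k_n}(x^n)\le(n-2k)D_k(x^n)$. As $k_n/n\to0$ and $D_k\le\Lambda_{\max}$, this gives (12). ∎

## V. APPLICATIONS AND REMARKS

Nothing in this section is needed for Theorem 1.

### V-A. An Explicit Window Length

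The constant $M$ does not appear in (10), so the permitted growth of the window does not depend on how ill-conditioned the channel inverse is. Suppose that A1–A3 hold, that $\xi(t)$ and $\omega(t)$ are $O(|t|)$, and that $\tau(T)=O(1/T)$. The additive Gaussian channel is an example. Take $K$ uniform on $[-\frac12,\frac12]^m$, $h=\Delta=(\log n)^{-2}$ and $\delta=1/n$. Then every sequence

$$k_n\le\frac{\log n}{16\log\log n}$$

is admissible. Indeed, with $T=\log^2n$, the first three terms of (3) and $m\xi(\Delta)$ are $O(m/\log^2n)$. Moreover $(2T^2/h)^m\le n^{3/4+o(1)}$ and $|A|^m\le n^{1/4+o(1)}$.

### V-B. Variants and Images

*Separate fits.* One may build a separate rule $\hat g_r$ from each residue class. Since $J$ and $W$ are maxima over the classes, the argument for (13) gives $\ell_r(\hat g_r)\le R(F_r,g)+o(1)$, uniformly in $r$ and $g$. Averaging over $r$ gives $\limsup[L_n-D_{k_n}(x^n)]\le0$ almost surely, and hence (12).

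*Fitting on the grid.* One may take $\hat F$ to minimize $\|\hat f-f_P\|_1$ over all probability distributions on $A^m$. The grid version of $F$ is then a candidate, so (4) gains the term $m\xi(\Delta)$ and the theorem is unchanged.

*Images.* For square images with $n$ pixels and a fixed square window with $m$ pixels, form the classes from the residues of both coordinates modulo the side of the window. There are again $m$ classes, each with asymptotically $n/m$ disjoint windows, and the fraction of boundary pixels vanishes. The same proof applies.

### V-C. On the Hypotheses

Assumption A2 cannot simply be dropped. If $f_x$ does not depend on $x$ and the loss is squared error, the constant sequences $a$ and $b$ have the same output law and both have $D_k=0$. No denoiser satisfies (12) for both.

The displayed Lipschitz modulus in [2] varies only the first argument of $\Lambda$, but a grid-valued denoiser needs some regularity in the second. For $\Lambda(x,v)=\mathbf 1\{v\ne v_0\}$, with $v_0\in[a,b]$ in none of the grids, $L_n\to1$ while $D_k=0$. Continuity in the second argument is used only in the last step of (13). Without it, the proof still compares the denoiser with the best $A$-valued rule.

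Finally, $\delta\to0$ alone cannot replace $\delta|A|^m\to0$. Take $k=0$, squared error, a fixed kernel, $h=\Delta=1/\log n$, and an equidistributed sequence $\mathbf x$. By (4), A1 and A2, almost surely every weak limit of $\hat F$ is uniform, so its largest cell mass tends to zero. If $\delta\to0$ slowly enough, then $\hat P=0$ and $\hat g\equiv a$ with probability tending to one. Thus $L_n\to(b-a)^2/3$ in probability, whereas $\limsup D_0(x^n)\le(b-a)^2/12$.

## VI. CONCLUSION

Under A1–A3 and the tuning conditions (10), the denoiser of [1] is universal for three reasons. Its fitted distribution nearly reproduces the true output density. By Lemma 2, that density controls the expected loss of every rule, whatever the window length. Finally, the denoiser chooses among few enough rules that realized and expected losses agree asymptotically.
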